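# Exact Hölder exponents of the frontier map in multiobjective bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function reformulation of a multiobjective bilevel program replaces the lower-level optimal value function by a frontier map. For one jointly convex polynomial objective on a polytope, the value function is Lipschitz continuous. We determine how much of this regularity survives when there are $q\ge 2$ objectives. If their degree is at most $d$, with $d\ge4$ even, the Pareto frontier is Hölder continuous with exponent $(2/d)^{q-1}$, and the weak Pareto frontier with exponent $2/(1+(q-1)(d-1))$. For the two solution maps, $q-1$ is replaced by $q$. None of the four exponents can be improved, and we find their exact values for every list of degrees.

## 1. Introduction

In a multiobjective bilevel optimization problem, a leader chooses $x\in\mathbb R^n$ and a follower responds with a solution $y\in\mathbb R^m$ of a vector optimization problem that depends on $x$. The optimistic model is

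$$\mathbb R^p_+-\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S(x),\tag{MUL}$$

where $S(x)$ is the solution set of the lower-level problem

$$\mathbb R^q_+-\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y(x).\tag{L[$x$]}$$

Let $\varPhi^E(x)$ and $\varPhi^W(x)$ be the sets of Pareto efficient and weakly Pareto efficient points of $f(x,Y(x))$. Let $S^E(x)$ and $S^W(x)$ be their preimages in $Y(x)$. Symbols without a superscript stand for either choice. Lafhim and Zemkoho [12] proposed to use the *frontier map* $\varPhi$ in the role of the optimal value function, and to rewrite (MUL) as

$$\mathbb R^p_+-\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in Y(x),\ \ f(x,y)\in\varPhi(x).\tag{1.1}$$

Lipschitz-likeness of the frontier map is an assumption of [12, Theorem 3.3] and a conclusion of [12, Theorem 4.1]. This raises two questions. How regular is the frontier map when the data are as benign as possible? Does the answer depend on which efficiency concept the follower uses?

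We answer both questions under the following standing assumption.

**(A)** The map $Y(x)=\{y: Ax+By\le b\}$ has a nonempty bounded graph $P$. Each $f_i$ is a polynomial of degree at most $d_i$ that is convex in $(x,y)\in\mathbb R^{n+m}$.

A convex polynomial is affine or has even degree. We therefore take $q\ge2$ and $d_1\ge\dots\ge d_q$, with each $d_i$ even or equal to $1$. Our interest is in the case $d_1\ge4$, which we assume throughout. For $1\le\ell\le q$, put

$$s_i:=\lceil d_i/2\rceil,\qquad \pi_\ell:=s_1\cdots s_\ell,\qquad \sigma_\ell:=\frac12\Big(1+\sum_{i=1}^{\ell}(d_i-1)\Big).$$

We prove that the four maps are Hölder continuous on $D:=\operatorname{dom}Y$ with the exponents in Table 1, and that every entry is best possible for every list of degrees.

| | Pareto efficiency | weak Pareto efficiency |
|---|---|---|
| frontier map $\varPhi$ | $1/\pi_{q-1}$ | $1/\min\{\pi_{q-1},\sigma_{q-1}\}$ |
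| solution map $S$ | $1/\pi_q$ | $1/\min\{\pi_q,\sigma_q\}$ |

*Table 1. The exact Hölder exponents under (A).*

Thus the effects of the objectives multiply under Pareto efficiency, but at worst add under weak efficiency. With ten quartic objectives, the exponent is $1/512$ for $\varPhi^E$ and $1/14$ for $\varPhi^W$. Under both concepts, the frontier map has the exponent of a solution map with one objective of lowest degree removed.

Continuity of efficient sets is a classical topic [2, 14], and Hölder estimates are available under abstract domination and growth conditions [3]. Lipschitz continuity in the right-hand side is known for the solution sets of scalar linear and convex quadratic programs [11, 13], and for epigraphical Pareto fronts of linear problems [5]. For systems of convex polynomial inequalities of degree $d$ in $m$ variables, the error bound exponent of [4] was recently improved to the tight value $d^{-m}$ [16]. Hölder-type weak sharp minima of polynomial multiobjective problems are studied in [10]. These error bounds estimate the distance to a fixed set and do not compare frontiers at different parameters. In the bilevel setting, Hoff and Mehlitz [8] studied closedness and coderivatives of frontier maps and pointed out flaws in the earlier literature. We are not aware of any earlier determination of the exponents in Table 1.

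Section 2 collects the tools. Section 3 proves the bounds involving $\pi_\ell$, through estimates for weighted sums that are uniform in the weight. Section 4 proves the bounds involving $\sigma_\ell$, by discarding very small weights. Section 5 constructs matching examples, and Section 6 returns to the reformulation (1.1).

## 2. Preliminaries

### 2.1. Tools from convex and polyhedral analysis

Norms are Euclidean. The letter $C$ denotes positive constants that depend only on $f,A,B,b$ and the $d_i$, and may change from line to line. A set-valued map $\Upsilon$ is *Hölder continuous with exponent $\theta$* on $D$ if

$$\operatorname{dist}(z,\Upsilon(x'))\le C\|x-x'\|^\theta\quad\text{for all }x,x'\in D,\ z\in\Upsilon(x).\tag{2.1}$$

Our four maps have nonempty, uniformly bounded values on $D$, so it suffices to check (2.1) for $0<\|x-x'\|\le1$. The map is *Lipschitz-like* around $(\bar x,\bar z)$ if the inequality holds with $\theta=1$ for $x,x'$ near $\bar x$ and $z\in\Upsilon(x)$ near $\bar z$.

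We use Hoffman's lemma [9]: for each matrix $H$ there is a constant $C_H$, independent of $a$ and $z$, such that

$$\operatorname{dist}(z,\{z':Hz'\le a\})\le C_H\|(Hz-a)_+\|$$

whenever the system $Hz'\le a$ is solvable. Equations are treated as pairs of inequalities.

Write $w=(x,y)$ and $M=[A\ \ B]$, so that $P=\{w:Mw\le b\}$. Define

$$L_i:=\{v:\nabla^2f_i(w)v=0\ \text{ for all }w\in\mathbb R^{n+m}\},\qquad E_i(w,w'):=\langle\nabla f_i(w')-\nabla f_i(w),\,w'-w\rangle\ge0,$$

and let $\Pi_i$ be the orthogonal projector onto $L_i^\perp$. Note that $\Pi_i=0$ if $d_i=1$. Rigidity and growth properties of the following type are familiar from work on error bounds [4, 16]. We prove the uniform version that we need.

**Lemma 2.1.**

(i) *If $v\in L_i$, then $\nabla f_i(w+v)=\nabla f_i(w)$ and $\langle\nabla f_i(w),v\rangle=\langle\nabla f_i(0),v\rangle$ for all $w$. If $f_i$ is affine on some segment $[w,w+v]$, then $v\in L_i$.*

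(ii) *For all $w,w'\in P$,*

$$\|\Pi_i(w'-w)\|^{d_i}\le CE_i(w,w'),\qquad\|\nabla f_i(w')-\nabla f_i(w)\|^2\le CE_i(w,w').\tag{2.2}$$

*Proof.* (i) The first assertion follows by differentiation. If the polynomial $f_i$ is affine on $[w,w+v]$, it is affine on $w+\mathbb Rv$. For any $z$, the convex function $t\mapsto f_i(z+tv)$ is then bounded above by the affine function $\frac12f_i(2z-w)+\frac12f_i(w+2tv)$, so it is affine. Hence $v^\top\nabla^2f_i(z)v=0$, and positive semidefiniteness gives $v\in L_i$.

(ii) For $w\in P$ and a unit vector $a\in L_i^\perp$, consider

$$\psi(t):=\langle\nabla f_i(w+ta)-\nabla f_i(w),a\rangle=\sum_{j=1}^{d_i-1}\psi_jt^j.$$

This polynomial is nondecreasing, and it is nonzero by (i). By compactness, $\max_j|\psi_j|\ge C^{-1}$ uniformly in $w$ and $a$. Equivalence of norms on polynomials of bounded degree yields, for $0<t\le\operatorname{diam}P$,

$$\psi(t)=\max_{0\le\tau\le1}|\psi(t\tau)|\ge C^{-1}\max_j|\psi_j|t^j\ge C^{-1}t^{d_i-1}.$$

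If $\Pi_i(w'-w)=ta$ with $t>0$, then $E_i(w,w')=t\psi(t)$ by (i). This proves the first inequality.

For the second, write $\nabla f_i(w')-\nabla f_i(w)=Hh$, where $h=w'-w$ and $H\succeq0$ is the average Hessian on $[w,w']$. Then use $\|Hh\|^2\le\|H\|\,h^\top Hh$. ∎

Call a vector $v=(v_x,v_y)$ *vertical* if $v_x=0$. For $I\subseteq\{1,\dots,q\}$, let $V_I$ be the space of vertical vectors that belong to $L_i$ for all $i\in I$. Write $v\sqsubseteq h$ if each component of $Mv$ lies between $0$ and the corresponding component of $Mh$. This relation is transitive, and

$$w,\ w+h\in P,\quad v\sqsubseteq h\quad\Longrightarrow\quad w+v,\ \ w+h-v\in P.\tag{2.3}$$

The next lemma is a form of the sign-compatible decomposition used in proximity theorems such as [6].

**Lemma 2.2.** *Let $I\subseteq\{1,\dots,q\}$.*

(i) *Every $h\in\mathbb R^{n+m}$ can be split as $h=u+v$, with $v\in V_I$, $v\sqsubseteq h$ and $\|u\|\le C\big(\|h_x\|+\sum_{i\in I}\|\Pi_ih\|\big)$.*

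(ii) *There is a finite set $R_I\subset V_I$ of unit vectors such that every $v\in V_I$ is a sum of vectors $ta$ with $t>0$, $a\in R_I$ and $ta\sqsubseteq v$.*

*Proof.* (i) Consider the linear system $u\sqsubseteq h$, $u_x=h_x$, $\Pi_iu=\Pi_ih$ $(i\in I)$. It is solved by $u=h$, its matrix does not depend on $h$, and $u=0$ violates only the equations. Hoffman's lemma gives a solution $u$ with the stated bound. Put $v=h-u$.

(ii) Take normalized generators of the finitely many polyhedral cones $\{v\in V_I:\varepsilon_j(Mv)_j\ge0\text{ for all }j\}$, where $\varepsilon_j=\pm1$. Expand $v$ in a cone that contains it. ∎

### 2.2. Efficiency and weighted sums

A point $y\in Y(x)$ is *efficient* if no $y'\in Y(x)$ satisfies $f(x,y')\le f(x,y)$ with at least one strict inequality. It is *weakly efficient* if no $y'\in Y(x)$ makes all the inequalities strict. Let $\Gamma$ be the unit simplex of $\mathbb R^q$, and put

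$$f_\alpha:=\sum_i\alpha_if_i,\qquad S_\alpha(x):=\operatorname*{argmin}_{y\in Y(x)}f_\alpha(x,y).$$

By convexity [7],

$$S^W(x)=\bigcup_{\alpha\in\Gamma}S_\alpha(x),\qquad S_\alpha(x)\subseteq S^E(x)\ \text{ if }\alpha>0.\tag{2.4}$$

We also use the Arrow–Barankin–Blackwell theorem [1]: in a compact convex subset of $\mathbb R^q$, the minimizers of linear forms with positive coefficients are dense in the set of efficient points.

**Lemma 2.3.** *For $x\in D$, the set $\bigcup_{\alpha\in\Gamma,\,\alpha>0}S_\alpha(x)$ is dense in $S^E(x)$. The graphs of $S^E,S^W,\varPhi^E,\varPhi^W$ are compact.*

*Proof.* Let $w=(x,y)\in\operatorname{gph}S^E$. By convexity, the efficient set of $\operatorname{conv}f(x,Y(x))$ is $\varPhi^E(x)$. Hence there are $\alpha^k>0$ and $w^k\in\{x\}\times S_{\alpha^k}(x)$ with $f(w^k)\to f(w)$. We may assume $w^k\to\bar w$. Convexity and efficiency force $f$ to be constant on $[w,\bar w]$.

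Let $T$ be the linear map $Tz:=\big(z_x,(\Pi_iz)_i,(\langle\nabla f_i(0),z\rangle)_i\big)$. By Lemma 2.1(i), $f$ is constant on the fibres of $T$, and $Tw^k\to T\bar w=Tw$. Hoffman's lemma gives $z^k\in P$ with $Tz^k=Tw^k$ and $z^k\to w$. Then $z^k\in\{x\}\times S_{\alpha^k}(x)$, which proves the density.

Now let $w\in P\setminus\operatorname{gph}S$. Choose a vertical $h$ such that $w+2h\in P$ dominates $w$ in the relevant sense. For each $i$, either $f_i(w+h)<f_i(w)$, or $f_i$ is constant on $[w,w+2h]$. In the second case, $f_i(z+h)=f_i(z)$ for all $z$. Moreover, every constraint with $(Mh)_j>0$ is inactive at $w+h$. So for $z\in P$ near $w$, the point $z+h$ lies in $P$ and dominates $z$ in the same sense. Thus $\operatorname{gph}S$ is compact, and so is its continuous image $\operatorname{gph}\varPhi$. ∎

## 3. Hölder continuity of the frontier and solution maps

We compare the minimizers of one weighted sum at two parameters. Fix $\alpha\in\Gamma$, $x,x'\in D$, $y\in S_\alpha(x)$ and $y'\in S_\alpha(x')$. Put

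$$w=(x,y),\qquad w'=(x',y'),\qquad h=w'-w,\qquad\delta=\|x-x'\|,\qquad E_i=E_i(w,w').$$

Order the indices so that $\alpha_{i_1}\ge\dots\ge\alpha_{i_q}$, and let $\nu$ be the number of positive weights. For $0\le k\le q$, define

$$I_k:=\{i_1,\dots,i_k\},\qquad\rho_k:=\delta+\sum_{i\in I_k}\|\Pi_ih\|.$$

We call $\alpha$ *$\gamma$-separated* if $\nu=q$ and $\alpha_{i_{k+1}}\le\gamma\alpha_{i_k}$ for all $1\le k<q$. No constant below depends on $\alpha$.

**Lemma 3.1.** *There is $\gamma\in(0,1)$, depending only on the data, such that:*

(i) *$\sum_{i\notin I_{k-1}}\alpha_iE_i\le C\alpha_{i_k}\rho_{k-1}^2$ for $1\le k\le q$;*

(ii) *$\operatorname{dist}(y,S_\alpha(x'))\le C\rho_\nu$;*

(iii) *if $\alpha$ is $\gamma$-separated, then $\|f(w')-f(w)\|\le C\rho_{q-1}$.*

*Proof.* By (2.3) and the optimality of $y$ and $y'$,

$$\langle\nabla f_\alpha(w),v\rangle\ge0\ge\langle\nabla f_\alpha(w'),v\rangle\qquad\text{for every vertical }v\sqsubseteq h.\tag{3.1}$$

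(i) Split $h=u+v$ by Lemma 2.2(i) with $I=I_{k-1}$, so that $\|u\|\le C\rho_{k-1}$. Put $\Delta_i=\nabla f_i(w')-\nabla f_i(w)$. By (3.1), $\sum_i\alpha_i\langle\Delta_i,v\rangle\le0$, and the terms with $i\in I$ vanish by Lemma 2.1(i). Using (2.2), we get

$$\sum_{i\notin I}\alpha_iE_i\le\sum_{i\notin I}\alpha_i\langle\Delta_i,u\rangle\le C\sum_{i\notin I}\alpha_i\sqrt{E_i}\,\|u\|\le\frac12\sum_{i\notin I}\alpha_iE_i+C\alpha_{i_k}\|u\|^2.$$

(ii) Split $h=u+v$ with $I=I_\nu$. The derivative of $f_\alpha$ along $v$ is the same at all points, and by (3.1) it is zero. Hence $w'-v=w+u$ belongs to $\{x'\}\times S_\alpha(x')$.

(iii) Let $\Lambda$ bound all $\|\nabla f_i\|$ on $P$. Choose $\gamma$ so that $q\Lambda\gamma$ is smaller than every nonzero number of the form $|\langle\nabla f_i(0),a\rangle|$ with $a\in\bigcup_IR_I$. There are finitely many such numbers.

Put $j=i_q$ and split $h=u+v$ with $I=I_{q-1}$. Let $ta$ be a summand of $v$ from Lemma 2.2(ii), and put $c_i=\langle\nabla f_i(0),a\rangle$ for $i\in I$. By Lemma 2.1(i), $|c_i|\le\Lambda$. Applying (3.1) to $ta$ gives

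$$\Big|\sum_{i\in I}\alpha_ic_i\Big|\le\Lambda\alpha_j.$$

Suppose that some $c_i\ne0$, and take such an index $i$ with the largest weight. Separation gives $\alpha_i|c_i|\le q\Lambda\gamma\alpha_i$, contrary to the choice of $\gamma$. Hence all $c_i$ vanish.

Summing over the summands of $v$, we see that each $f_i$ with $i\in I$ has derivative zero along $v$. Since $\alpha_j>0$, (3.1) now shows that

$$\langle\nabla f_i(w),v\rangle\ge0\ge\langle\nabla f_i(w'),v\rangle\qquad\text{for every }i=1,\dots,q.$$

By convexity,

$$-\Lambda\|u\|\le\langle\nabla f_i(w),h\rangle\le f_i(w')-f_i(w)\le\langle\nabla f_i(w'),h\rangle\le\Lambda\|u\|.$$

Since $\|u\|\le C\rho_{q-1}$, this proves (iii). ∎

Iterating part (i) gives our first main result. Part (iii) is the reason why the frontier map loses one factor fewer than the solution map.

**Theorem 3.2.** *Under (A), the maps $S^E$ and $S^W$ are Hölder continuous on $D$ with exponent $1/\pi_q$. The maps $\varPhi^E$ and $\varPhi^W$ are Hölder continuous on $D$ with exponent $1/\pi_{q-1}$.*

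*Proof.* Keep the notation above, with $\delta\le1$. We show that

$$\operatorname{dist}(y,S_\alpha(x'))\le C\delta^{1/\pi_q},\qquad\operatorname{dist}\big(f(w),f(x',S_\alpha(x'))\big)\le C\delta^{1/\pi_{q-1}}.\tag{3.2}$$

For $k\le\nu$, Lemma 3.1(i) gives $E_{i_k}\le C\rho_{k-1}^2$. By (2.2) and the boundedness of the $\rho_k$,

$$\rho_k\le C\rho_{k-1}^{1/s_{i_k}}\qquad(1\le k\le\nu).\tag{3.3}$$

Since $\rho_0=\delta$, the first estimate in (3.2) follows from Lemma 3.1(ii).

For the second estimate, note that $f$ is Lipschitz on $P$, and that a product of at most $q-1$ of the numbers $s_i$ is at most $\pi_{q-1}$. There are three cases.

1. If $\nu<q$, then (3.3) is used at most $q-1$ times, and Lemma 3.1(ii) applies.
2. If $\alpha$ is $\gamma$-separated, then (3.3) gives $\rho_{q-1}\le C\delta^{1/\pi_{q-1}}$, and Lemma 3.1(iii) applies.
3. Otherwise $\nu=q$ and $\alpha_{i_{k+1}}>\gamma\alpha_{i_k}$ for some $k$. Lemma 3.1(i) then bounds both $E_{i_k}$ and $E_{i_{k+1}}$ by $C\rho_{k-1}^2$, so
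$$\rho_{k+1}\le C\rho_{k-1}^{1/\max\{s_{i_k},\,s_{i_{k+1}}\}}.$$
This replaces two steps of (3.3) by one. Hence $\rho_q\le C\delta^{1/\pi_{q-1}}$, and Lemma 3.1(ii) applies.

By (2.4), the estimates (3.2) prove the theorem for $S^W$ and $\varPhi^W$. They also give the required inequalities for $S^E$ and $\varPhi^E$ whenever $y\in S_\alpha(x)$ with $\alpha>0$. These extend to all $y\in S^E(x)$ by Lemma 2.3. ∎

**Remark 3.3.** If $V_{I_k}=V_{I_{k-1}}$, the splitting $h=u+v$ for $I_{k-1}$ gives $\Pi_{i_k}h=\Pi_{i_k}u$, so $\rho_k\le C\rho_{k-1}$. The dimension of $V_{I_k}$ can drop at most $m$ times. Hence, when $m<q$, all four maps are Hölder continuous with exponent $1/\pi_m$.

**Remark 3.4.** Convexity in $y$ alone is not enough. For $f(x,y)=(xy,y)$ on $[-1,1]\times[0,1]$, both frontiers equal $\{0\}$ when $x>0$ and contain $(x,1)$ when $x<0$.

## 4. Improved exponents under weak efficiency

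Under weak efficiency, weights are allowed to vanish. The next lemma quantifies how far a minimizer has to move when small weights are set to zero. The remaining weights are adjusted at the same time, because the remaining objectives may be affine in common directions.

**Lemma 4.1.** *There is $K\ge1$, depending only on the data, with the following property. Let $\alpha\in\Gamma$, $y\in S_\alpha(x)$, $0<r\le1$ and $\emptyset\ne I\subsetneq\{1,\dots,q\}$. Put $\tau:=\max_{i\notin I}\alpha_i$, and suppose that*

$$0<K\tau\le\alpha_ir^{d_i-1}\qquad\text{for all }i\in I.\tag{4.1}$$

*Then some $\beta\in\Gamma$ supported in $I$ satisfies $\operatorname{dist}(y,S_\beta(x))\le Cr$.*

*Proof.* Let $J$ be the set of constraints active at $w=(x,y)$. Since the constraints are linear, there is a multiplier $\lambda\ge0$ supported in $J$ such that

$$\langle\nabla f_\alpha(w),v\rangle+\langle\lambda,Mv\rangle=0\qquad\text{for all vertical }v.\tag{4.2}$$

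Consider the homogeneous linear system in $(\beta,\lambda')$

$$\beta\ge0,\quad\lambda'\ge0,\quad\operatorname{supp}\beta\subseteq I,\quad\operatorname{supp}\lambda'\subseteq J,\quad\sum_{i\in I}\beta_i\nabla f_i(0)+M^\top\lambda'\perp V_I.$$

It depends only on $(I,J)$, so finitely many such systems occur. By (4.2) and Lemma 2.1(i), the pair $(\alpha,\lambda)$ violates it by at most $C\tau$. Hoffman's lemma gives a solution with

$$\|\beta-\alpha\|+\|\lambda'-\lambda\|\le C_0\tau,$$

where $C_0$ depends only on the data. Set $K=\max\{1,2C_0\}$. Then (4.1) yields $\beta_i\ge\alpha_i/2>0$ for $i\in I$.

For vertical $v$, put $\chi(v):=\langle\nabla f_\beta(w),v\rangle+\langle\lambda',Mv\rangle$. This linear form vanishes on $V_I$, and $|\chi(v)|\le C\tau\|v\|$ by (4.2). Since $\lambda'\ge0$ is supported on active constraints,

$$\langle\nabla f_\beta(w),v\rangle\ge\chi(v)\qquad\text{if }v\text{ is vertical and }w+v\in P.\tag{4.3}$$

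Choose a vertical $h$ with $w+h\in\{x\}\times S_\beta(x)$, and let $t:=\max_{i\in I}\|\Pi_ih\|$. Split $h=u+v$ by Lemma 2.2(i), so that $u$ is vertical and $\|u\|\le Ct$. Optimality gives $\langle\nabla f_\beta(w+h),h\rangle\le0$. Together with (4.3), this yields

$$\sum_{i\in I}\beta_iE_i(w,w+h)\le-\chi(h)=-\chi(u)\le C\tau t.$$

Suppose $t>0$, and let $i\in I$ attain the maximum defining $t$. Then $d_i\ge2$, and (2.2) and (4.1) give

$$\alpha_it^{d_i}\le C\tau t\le C\alpha_ir^{d_i-1}t.$$

So $t\le Cr$ in every case, and therefore $\|u\|\le Cr$.

Finally, $w+u$ and $w+v$ lie in $P$ by (2.3). By Lemma 2.1(i) and (4.3),

$$f_\beta(w+h)-f_\beta(w+u)=\langle\nabla f_\beta(w),v\rangle\ge\chi(v)=0.$$

Hence $w+u\in\{x\}\times S_\beta(x)$. Normalizing $\beta$ completes the proof. ∎

Once the small weights have been removed, a single use of Lemma 3.1(i) replaces the iteration (3.3).

**Theorem 4.2.** *Under (A), the map $S^W$ is Hölder continuous on $D$ with exponent $1/\sigma_q$, and $\varPhi^W$ is Hölder continuous on $D$ with exponent $1/\sigma_{q-1}$.*

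*Proof.* Let $\ell=q$ for $S^W$ and $\ell=q-1$ for $\varPhi^W$. Let $0<\delta=\|x-x'\|\le1$ and put $r:=\delta^{1/\sigma_\ell}$, so that $\delta\le r\le1$. Take $y\in S^W(x)$ and $\alpha\in\Gamma$ with $y\in S_\alpha(x)$. With the ordering of Section 3, define

$$\mu_0:=1,\qquad\mu_k:=\min_{i\in I_k}\alpha_ir^{d_i-1}\quad(1\le k\le\nu).$$

Suppose that $K\alpha_{i_{k+1}}\le\mu_k$ for some $1\le k<\nu$. Then Lemma 4.1, with $I=I_k$, replaces $(\alpha,y)$ by a pair with fewer positive weights, and moves $y$ and $f(x,y)$ by at most $Cr$. This can happen at most $q-1$ times. Since also $\alpha_{i_1}\ge1/q$, we may assume that

$$\alpha_{i_k}\ge C^{-1}\mu_{k-1},\quad\text{and hence}\quad\mu_k\ge C^{-1}\mu_{k-1}r^{d_{i_k}-1}\qquad(1\le k\le\nu).\tag{4.4}$$

Any $\ell$ of the numbers $d_i-1$ have sum at most $2\sigma_\ell-1$. Therefore

$$\mu_k\ge C^{-1}r^{2\sigma_\ell-1}\tag{4.5}$$

for all $k\le\min\{\nu,\ell\}$.

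Now choose $y'\in S_\alpha(x')$ and use the notation of Section 3. Lemma 3.1(i) with $k=1$ gives $\alpha_iE_i\le C\delta^2$ for all $i$. If (4.5) holds for some $k\le\nu$, then for $i\in I_k$,

$$\|\Pi_ih\|^{d_i}\le\frac{C\delta^2}{\alpha_i}\le\frac{Cr^{2\sigma_\ell}\,r^{d_i-1}}{\mu_k}\le Cr^{d_i}.$$

Thus (4.5) implies $\rho_k\le Cr$. If $\nu\le\ell$, Lemma 3.1(ii) finishes the proof. In particular, the claim for $S^W$ is proved.

It remains to treat $\ell=q-1$ and $\nu=q$. If $\alpha$ is $\gamma$-separated, we use $\rho_{q-1}\le Cr$ and Lemma 3.1(iii). Otherwise $\alpha_{i_{k+1}}>\gamma\alpha_{i_k}\ge C^{-1}\mu_{k-1}$ for some $k$, so

$$\mu_{k+1}\ge C^{-1}\mu_{k-1}\,r^{\max\{d_{i_k},\,d_{i_{k+1}}\}-1}.$$

This replaces two steps of (4.4) by one, and so (4.5) also holds for the index $q$. Then $\rho_q\le Cr$, and Lemma 3.1(ii) applies. ∎

## 5. Sharpness of the exponents

Theorems 3.2 and 4.2 establish the exponents in Table 1. To show that they are exact, we use the following building block.

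**Lemma 5.1.** *For every integer $s\ge2$ there is $c\in(0,1]$ such that*

$$\phi(\eta,t,\zeta):=\eta^2+t^2-c\,\eta\,t^{s-1}\zeta+(\eta^2+t^2+\zeta^2)^s$$

*is strictly convex on $\mathbb R^3$. For $s=2$, one can take $c=1$. For each $t$, the unique minimizer of $\phi(\cdot,t,\cdot)$ is $(0,0)$. In particular, $\phi\ge0$.*

*Proof.* Put $R^2=\eta^2+t^2+\zeta^2$, and write $h'=(h_1,h_2)$ for $h\in\mathbb R^3$. The second derivatives of $\eta t^{s-1}\zeta$ are homogeneous of degree $s-1$, and the one taken twice in $\zeta$ vanishes. Its Hessian form is therefore bounded in absolute value by $C_sR^{s-1}\|h'\|\|h\|$ for some constant $C_s$. For $s=2$, the form is $2(\zeta h_1h_2+th_1h_3+\eta h_2h_3)$, and $C_2=2$ works by the Cauchy–Schwarz inequality.

The Hessian of $R^{2s}$ is at least $2sR^{2s-2}$ times the identity. If $cC_s\le2$, it follows that

$$h^\top\nabla^2\phi\,h\ge2\|h'\|^2+2sR^{2s-2}\|h\|^2-2R^{s-1}\|h'\|\|h\|\ge R^{2s-2}\|h\|^2.$$

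So $\phi$ is strictly convex. The remaining claims follow because $\phi(\cdot,t,\cdot)$ is even. ∎

Chaining these blocks amplifies a small perturbation. Let $\phi_j$ and $c_j$ be the polynomial and the constant of Lemma 5.1 for $s=s_j$. For positive functions of $r$, the symbol $\asymp$ means that their ratio stays between two positive constants as $r\downarrow0$.

**Lemma 5.2.** *Let $s_1,\dots,s_k\ge2$, and let $e_0,\dots,e_k$ satisfy*

$$e_k=1,\qquad e_{k-1}=s_k,\qquad e_j<e_{j-1}\le s_je_j\quad(1\le j<k).\tag{5.1}$$

*For small $r>0$ there are positive numbers $\eta_0,\dots,\eta_k$, $t_1,\dots,t_k$ and $\omega_1,\dots,\omega_k$ with*

$$\eta_j\asymp r^{e_j},\qquad t_j^{s_j-1}\asymp r^{e_{j-1}-e_j},\qquad\omega_{j+1}/\omega_j\asymp r^{2(e_{j-1}-e_j)},$$

*such that $(\eta_1,\dots,\eta_k)$ is the unique minimizer of $\sum_{j=1}^k\omega_j\phi_j(\eta_{j-1},t_j,\eta_j)$ when $\eta_0$ and $t$ are held fixed.*

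*Proof.* The partial derivatives in the first and third arguments are

$$\partial_1\phi=2\eta-ct^{s-1}\zeta+2sR^{2s-2}\eta,\qquad\partial_3\phi=-c\eta t^{s-1}+2sR^{2s-2}\zeta.$$

Put $t_k=r$ and $\eta_{k-1}=r^{s_k}$. The function $\partial_3\phi_k(\eta_{k-1},t_k,\cdot)$ is negative at $0$ and positive at $r$, so it has a root $\eta_k\in(0,r)$. At this root $r^2\le R^2\le3r^2$, which gives $\eta_k\asymp r$.

For $j=k-1,\dots,1$, define

$$\theta_j:=\frac{e_{j-1}-e_j}{(s_j-1)e_j}\in(0,1],\qquad t_j:=\eta_j^{\theta_j},\qquad\eta_{j-1}:=\frac{4s_j3^{s_j-1}}{c_j}\,t_j^{s_j-1}\eta_j.$$

These numbers have the stated orders. For small $r$ we have $\eta_{j-1}\le\eta_j\le t_j$, so $t_j^2\le R^2\le3t_j^2$ at $(\eta_{j-1},t_j,\eta_j)$. Evaluating the derivatives of $\phi_j$ at this point gives

$$-\partial_3\phi_j\asymp t_j^{2s_j-2}\eta_j\quad(1\le j<k),\qquad\partial_1\phi_j\asymp\eta_{j-1}\quad(1\le j\le k).$$

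The second relation uses $c_jt_j^{s_j-1}\eta_j\le\eta_{j-1}$.

Set $\omega_1=1$ and $\omega_{j+1}=-\omega_j\,\partial_3\phi_j/\partial_1\phi_{j+1}$. These weights have the stated ratios, and they make the gradient of the weighted sum in $(\eta_1,\dots,\eta_k)$ vanish. Strict convexity completes the proof. ∎

Under weak efficiency, the follower could avoid this amplification by dropping the small weights. To prevent that, we tie the weights to additional variables through the polynomials $\xi_i^d-\xi_{i-1}$. These appear in [4, Example 3.1], where the idea is credited in part to Kollár.

**Theorem 5.3.** *Fix the degrees $d_1,\dots,d_q$. Let $\Upsilon$ be one of the four maps and $\theta$ its exponent in Table 1. There are data satisfying (A), with $n\le q+1$, $m\le2q-1$ and $P=[-1,1]^{n+m}$, and there are $x_r,x_r'\to0$ and $z_r\in\Upsilon(x_r)$ with $z_r\to0$ as $r\downarrow0$, such that*

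$$\operatorname{dist}(z_r,\Upsilon(x_r'))\ge C^{-1}\|x_r-x_r'\|^\theta>0.$$

*In particular, no exponent in Table 1 can be increased, even locally around a point of the graph.*

*Proof.* Let $\ell=q$ for the solution maps and $\ell=q-1$ for the frontier maps. Among $d_1,\dots,d_\ell$, let $k\ge1$ entries be at least $4$, and let $N$ entries equal $2$. The leader's variable is $x=(\eta_0,t_1,\dots,t_k)$. We take $x_r$ from Lemma 5.2 and put $x_r'=(0,t_1,\dots,t_k)$, so that $\|x_r-x_r'\|\asymp r^{e_0}$. It suffices to arrange that $e_0\ge1/\theta$ and that the distance in question is at least $C^{-1}r$.

*Pareto efficiency.* Let $y=(\eta_1,\dots,\eta_k)$ and

$$f_j=\phi_j(\eta_{j-1},t_j,\eta_j)\quad(j\le k),\qquad f_j=\eta_k\quad(j>k).$$

Apply Lemma 5.2 with $e_{j-1}=s_je_j$, so that $e_0=\pi_\ell$. The resulting point $y_r$ is the unique minimizer of a nonnegative weighted sum, so $y_r\in S^E(x_r)$.

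At $x_r'$, Lemma 5.1 shows that every point with positive last coordinate is dominated by $y=0$. The last coordinate of $y_r$ is $\asymp r$, which proves the claim for $S^E$. If $\ell<q$, this coordinate is one of the objectives, which proves the claim for $\varPhi^E$.

*Weak efficiency: the exponents.* Put $e_k=1$ and $e_{k-1}=s_k$. For $j=k-1,\dots,1$, define

$$N_j:=\min\Big\{N-\sum_{j<l<k}N_l,\ \ (d_j-2)e_j-(d_j-1)\Big\},\qquad e_{j-1}:=e_j+\tfrac12(d_j-1+N_j).$$

Here $e_j\ge2$, $2e_j$ is an integer, and $d_j\ge4$ is even. So $N_j$ is a nonnegative integer, and (5.1) holds.

If the second term attains the minimum for every $j$, then $e_{j-1}=s_je_j$ throughout and $e_0=\pi_\ell$. This includes the case $k=1$. Otherwise $\sum_jN_j=N$ and $e_0=\sigma_\ell$. In both cases, $e_0\ge\min\{\pi_\ell,\sigma_\ell\}$.

*Weak efficiency: the objectives.* Form the list consisting of $d_1$, then $N_1$ twos, then $d_2$, then $N_2$ twos, and so on, ending with $d_k$. Denote it by $\bar d_1,\dots,\bar d_{\bar q}$, where $\bar q\le\ell$, and let $\iota(j)$ be the position of $d_j$. Let

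$$y=(\xi_1,\dots,\xi_{\bar q-1},\eta_1,\dots,\eta_k),$$

put $\xi_0=\xi_{\bar q}=0$, and define

$$g_i:=\xi_i^{\bar d_i}-\xi_{i-1}+\begin{cases}\phi_j(\eta_{j-1},t_j,\eta_j)&\text{if }i=\iota(j),\\0&\text{otherwise}\end{cases}\qquad(1\le i\le\bar q).$$

The objectives are $g_1,\dots,g_{\bar q}$ together with $q-\bar q$ copies of $\eta_k$. After reordering, they satisfy (A).

*A weakly efficient point at $x_r$.* Take $\eta,t,\omega$ from Lemma 5.2. For $j<k$, give all $\xi_i$ with $\iota(j)\le i<\iota(j+1)$ the common value $\zeta_j>0$ determined by

$$d_j\,2^{N_j}\,\zeta_j^{\,d_j-1+N_j}=\omega_{j+1}/\omega_j.$$

Since $2(e_{j-1}-e_j)=d_j-1+N_j$, we have $\zeta_j\asymp r$. This defines $y_r$.

Give $g_i$ the weight $\alpha_i$, where $\alpha_1=\omega_1$ and $\alpha_{i+1}=\bar d_i\xi_i^{\bar d_i-1}\alpha_i$, and give the copies of $\eta_k$ weight zero. The weighted sum is stationary in $\xi$ by this recursion. It is stationary in $\eta_1,\dots,\eta_k$ because $\alpha_{\iota(j)}=\omega_j$. Hence $y_r\in S^W(x_r)$. Since $e_{j-1}-e_j\ge s_j-1$ for all $j$, every coordinate of $(x_r,y_r)$ is $O(r)$.

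*The weakly efficient points at $x_r'$.* We claim that every $y'=(\xi',\eta')\in S^W(x_r')$ satisfies

$$\eta_k'\le0\qquad\text{or}\qquad\xi_i'=0\ \text{ for some }1\le i<\bar q.\tag{5.2}$$

By (2.4), $y'$ minimizes a weighted sum with weights $\alpha'\in\Gamma$. Suppose $\eta_k'>0$. By Lemma 5.1, replacing $\eta'$ by $0$ increases no objective, and strictly decreases $g_{\bar q}$ and all copies of $\eta_k$. These objectives therefore have weight zero. So the last position $i$ with $\alpha_i'>0$ satisfies $i<\bar q$. The variable $\xi_i$ enters the weighted sum only through $\alpha_i'\xi_i^{\bar d_i}$, which forces $\xi_i'=0$. This proves (5.2).

The coordinates $\eta_k$ and $\xi_i$ of $y_r$ are all $\asymp r$, so (5.2) gives $\operatorname{dist}(y_r,S^W(x_r'))\ge C^{-1}r$.

Finally, let $\ell<q$, so that $\eta_k$ is an objective. If $\eta_k'\le0$, this objective differs by at least $C^{-1}r$ between $y_r$ and $y'$. If $\xi_i'=0$, then

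$$g_{i+1}(x_r',y')\ge0,\qquad g_{i+1}(x_r,y_r)=-\xi_i+O(r^2)\le-C^{-1}r.$$

Hence $\operatorname{dist}(f(x_r,y_r),\varPhi^W(x_r'))\ge C^{-1}r$. ∎

**Remark 5.4.** If $m<q$, the Pareto construction with $\ell=m$ uses at most $m$ lower-level variables. Fixing any unused variables at zero, we see that the exponent $1/\pi_m$ of Remark 3.3 is exact for $S^E$ and $\varPhi^E$. We do not determine the best exponents when $n$ is prescribed and small, nor those under weak efficiency when $m$ is prescribed and small.

## 6. Application to the value function reformulation

We first record what the results give for the leader.

**Corollary 6.1.** *Assume (A). Let $F$ be Lipschitz on $P$, and let $X$ be a closed set that meets $D$. Then (MUL) has an efficient solution under either lower-level concept. If $F$ is scalar, the optimistic and pessimistic value functions*

$$x\mapsto\min_{y\in S(x)}F(x,y),\qquad x\mapsto\max_{y\in S(x)}F(x,y)$$

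*are Hölder continuous on $D$ with the exponent of $S$ in Table 1. This exponent is best possible.*

*Proof.* The feasible set is nonempty and compact by Lemma 2.3, and a minimizer of $\sum_iF_i$ over it is efficient. The Hölder estimates follow from Theorems 3.2 and 4.2.

For sharpness, use the examples of Theorem 5.3 with

$$F=\mp\max\big\{0,\min\{\eta_k,\xi_1,\dots,\xi_{\bar q-1}\}\big\},$$

omitting the $\xi_i$ in the Pareto case. This function vanishes on $S(x_r')$ and has absolute value $\asymp r$ at $y_r$. ∎

We now turn to the two conditions of [12] at a point $\bar w\in\operatorname{gph}S$. The local uniform weak sharp minimum condition (LUWSM) asks for a constant $\kappa$ with

$$\operatorname{dist}(y,S(x))\le\kappa\operatorname{dist}(f(x,y),\varPhi(x))\qquad\text{for }(x,y)\in P\text{ near }\bar w.$$

The generalized value function constraint qualification (GVFCQ) asks for a constant $\kappa'$ with $\operatorname{dist}((x,y),\operatorname{gph}S)\le\kappa'\|(u,v)\|$, whenever $(x,y)\in P$ is near $\bar w$, the vector $(u,v)$ is small, and $f(x,y)+v\in\varPhi(x+u)$.

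In [12, Theorem 3.3], the first condition is shown to imply the second when $\varPhi$ is Lipschitz-like. By Theorem 5.3, that hypothesis can fail under (A). The implication nevertheless survives.

**Proposition 6.2.** *Under (A), the LUWSM condition at $\bar w$ implies the GVFCQ at $\bar w$.*

*Proof.* Put $x'=x+u$, which lies in $D$. Hoffman's lemma gives $y'\in Y(x')$ with $\|y'-y\|\le C\|u\|$. Then $\operatorname{dist}(f(x',y'),\varPhi(x'))\le C\|(u,v)\|$. Applying the LUWSM condition at $(x',y')$ gives

$$\operatorname{dist}((x,y),\operatorname{gph}S)\le C\|u\|+\operatorname{dist}(y',S(x'))\le C(1+\kappa)\|(u,v)\|.\qquad∎$$

Neither condition restores Lipschitz behaviour, as the smallest instance of our construction shows.

**Example 6.3.** Let $P=[-1,1]^2\times[-1,1]$ and

$$f_1(x,y)=x_1^2+x_2^2-x_1x_2y+(x_1^2+x_2^2+y^2)^2,\qquad f_2(x,y)=y.$$

Since $f_2=y$, the LUWSM condition holds everywhere with $\kappa=1$. Hence the GVFCQ holds everywhere too.

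This is the case $k=1$, $s_1=2$ of both constructions in Theorem 5.3, with $x_r=(r^2,r)$ and $x_r'=(0,r)$. So all four maps are Hölder continuous with exponent $1/2$, and with no larger exponent around the origin.

The objectives are smooth, $Y$ is constant and compact near $x=0$, and every attainable objective vector lies in $\varPhi^E(x)+\mathbb R^2_+$. The hypotheses of [12, Theorem 4.1] are therefore satisfied, yet $\varPhi^E$ is not Lipschitz-like around the origin. That conclusion requires an additional assumption, even for two jointly convex polynomial objectives.
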